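# Skew Optimism is Not Augmentation: A Parity Law and a √n Threshold for Constrained Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual optimism with a symmetric matrix gain reproduces the iterates of a matrix-augmented Lagrangian method. Unlike a penalty, an optimistic gain can also have a skew part. We ask which KKT points the method can then converge to, and how fast. We first show that a gain excludes attracting saddle points on all problems if and only if it is symmetric. We then prove a parity law for problems with $n$ variables and $m$ equality constraints. If $m\ge\sqrt n+1$, a generic KKT point can be made attracting exactly when its Morse index is even. In fact, the gain can assign the entire local spectrum, subject to one determinant identity. On quadratic problems this gives termination in $n+m$ iterations, which no symmetric gain achieves generically when $m<n/2$. The threshold is sharp up to two values of $m$: if $m<\sqrt n-1$, there is an open set of even-index problems that no gain and no step sizes can stabilize.

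## 1 Introduction

First-order primal–dual methods for
$$\min_{x\in\mathbb R^n} f(x)\qquad\text{s.t.}\qquad h(x)=0,\qquad h:\mathbb R^n\to\mathbb R^m,$$
have every KKT point as a fixed point. On nonconvex problems, their usefulness depends on which of these points attract the iterates.

For scalar parameters this is understood. Ramirez and Lacoste-Julien [1] identified dual optimistic ascent with descent–ascent on the augmented Lagrangian, whose stable points are local minimizers. Zhao [2] extended the identification to matrices. A penalty $\frac12h^\top Ch$ and a dual memory term $\Omega(h_t-h_{t-1})$ influence the primal iterates only through $M=C+\Omega$, so a symmetric gain $\Omega$ can be traded for a penalty.

One part of the correction cannot be traded. A quadratic form does not see the skew part of its matrix, but the memory term does. The designs in [2] are all symmetric, and so leave these $m(m-1)/2$ parameters unused. What can matrix-valued optimism do that no matrix-valued augmentation can?

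We show that it changes both the possible limits and the attainable rate. With about $\sqrt n$ constraints, the gain generically controls every local eigenvalue, although it acts only along the $m$ constraint normals. Only the product of the eigenvalues is beyond its reach, and the sign of that product is the parity of the Morse index.

Choosing $M$ is a static output feedback problem, and our positive result uses the dependent-compensator method of Wang [3] and Rosenthal, Schumacher and Willems [4]. Their theorem concerns unstructured generic plants, and its conclusion fails for every KKT system. Appendix A describes this and other related work.

**Contributions.**

- We prove that symmetry is necessary for excluding attracting saddles. Every nonsymmetric correction, at any step sizes, converges globally to a strict saddle of some quadratic problem (Theorem 1).
- For $n<m^2-m$, we determine all spectra attainable at a generic KKT point (Theorem 2). This yields the parity law and finite termination (Corollary 1).
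- For $n>(m+1)^2$, we prove that both conclusions fail, even with unbounded gains and arbitrary step sizes (Theorem 3).

**Notation.** The functions $f,h$ are $C^2$, and $1\le m<n$. We write $r=n-m$ and $N=n+m$. The spectral radius is $\rho(\cdot)$, the Jacobian of $h$ is $J_h$, and $\mathbb R[s]_{\le j}$ is the space of real polynomials of degree at most $j$. We set $R=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$.

## 2 Skew Optimism Can Converge to a Constrained Saddle

Let $x=(u,v_1,v_2)\in(\mathbb R^2)^3$ and consider
$$f(x)=\tfrac12\|u\|^2-\tfrac12\|v_1\|^2+\|v_2\|^2+5u^\top(v_1+v_2),\qquad h(x)=u.$$
The only KKT point is the origin, and $f$ is unbounded below on the feasible set. Run dual optimism with $\Omega=16R$ and both step sizes equal to $\eta$.

Diagonalizing $R$ in formula (2) below shows that the iteration matrix has eigenvalues $1-\eta s$. Here $s$ runs over the roots, and their conjugates, of
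$$\psi(s)=(s^2-ds+\kappa)(s-z_1)(s-z_2)-\gamma_1^2s(s-z_2)-\gamma_2^2s(s-z_1).\tag{1}$$
The parameters are the curvatures $(z_1,z_2)=(-1,2)$ along $v_1,v_2$, the couplings $\gamma_1=\gamma_2=5$, the corrected curvature $d=1+\eta+16i$ along $u$, and $\kappa=1$. In general, $\kappa$ is the dual-to-primal step ratio times the squared scale of the constraint.

At $\eta=0$ and for real $y$,
$$\psi(iy)=(y^4-16y^3+50y^2-32y-2)+2iy(y^2-8y+13).$$
The imaginary part changes sign at $y=0$, $4-\sqrt3$ and $4+\sqrt3$. The real part at these points is $-2$, $-227+144\sqrt3>0$ and $-227-144\sqrt3$. Hence the argument of $\psi(iy)$ decreases by $4\pi$ along the real line, and all four roots have positive real part.

It follows that $|1-\eta s|<1$ for all small $\eta>0$. The method converges to the saddle from every initial point.

## 3 Symmetry and Safety of Matrix-Valued Correction

**Total-correction update.** With $h_t=h(x_t)$, the hybrid method of [2] is
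$$\mu_{t+1}=\mu_t+\eta_{\rm d}h_t+\Omega(h_t-h_{t-1}),\qquad x_{t+1}=x_t-\eta_x\big[\nabla f(x_t)+J_h(x_t)^\top(\mu_{t+1}+Ch_t)\big].$$
Substituting $\lambda_t=\mu_t-\Omega h_{t-1}$ and $M=C+\Omega$ gives
$$\lambda_{t+1}=\lambda_t+\eta_{\rm d}h_t,\qquad x_{t+1}=x_t-\eta_x\big[\nabla f(x_t)+J_h(x_t)^\top(\lambda_{t+1}+Mh_t)\big].$$
Pure augmentation realizes the symmetric matrices $M$. Pure optimism realizes every $M\in\mathbb R^{m\times m}$. Step sizes are always positive.

**Local model.** At a KKT point, let $H$ be the Hessian of the Lagrangian in $x$ and let $B=J_h(x^\star)$. Assume that $B$ has full row rank, and put $\tau=\eta_{\rm d}/\eta_x$. The Jacobian of the update is
$$J=I-\eta_xS,\qquad S=\begin{bmatrix}A&B^\top\\-\tau B&0\end{bmatrix},\qquad A=H+B^\top(M+\eta_{\rm d}I)B.$$
We call the point *attracting* if $\rho(J)<1$, which implies local linear convergence. A Schur complement gives
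$$\chi(s):=\det(sI-S)=s^m\det T(s),\qquad T(s)=sI-A+\tfrac{\tau}{s}B^\top B.\tag{2}$$

Let $U=B^\top(BB^\top)^{-1/2}$. Choose an orthonormal basis $V$ of $\ker B$ such that $Z=V^\top HV=\operatorname{diag}(z_1,\dots,z_r)$. The point is *nondegenerate* if $\det Z\ne0$, and its *index* is the number of negative $z_i$. A nondegenerate point is a local minimizer exactly when its index is zero.

Define
$$K=\tau BB^\top,\qquad G=V^\top HU,\qquad D=U^\top AU,\qquad \pi(s)=\prod_{i=1}^r(s-z_i),$$
and let $g_i^\top$ be the rows of $G$. A second Schur complement gives
$$\chi(s)=\pi(s)\det\big(W(s)-sD\big),\qquad W(s)=s^2I+K-s\sum_{i=1}^r\frac{g_ig_i^\top}{s-z_i}.\tag{3}$$
The map $M\mapsto D$ is an affine bijection of $\mathbb R^{m\times m}$, so we may design $D$ instead of $M$. Setting $s=0$ shows that, for every $M$,
$$\det S=\det K\,\det Z.\tag{4}$$

We begin with three elementary obstructions. Part (a) is the classical determinant condition for integral control [5]. Part (b) is the matrix form of a statement in [1].

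**Proposition 1 (Obstructions).** *At a nondegenerate KKT point, the following hold for all step sizes.*

*(a) If the index is odd, then $J$ has a real eigenvalue greater than $1$ for every $M$.*

*(b) If the index is positive and $M$ is symmetric, then $J$ has a real eigenvalue greater than $1$.*

*(c) If $0<z_1\le\dots\le z_r$, $n>2m$ and $M$ is symmetric, then*
$$\rho(J)\ge\frac{z_r-z_{m+1}}{z_r+z_{m+1}}.$$

*Proof.* In (a), equation (4) gives $\det S<0$, so $S$ has a negative eigenvalue.

Now let $M$ be symmetric. For real $s\ne0$, the matrix $T(s)$ is symmetric and $V^\top T(s)V=sI-Z$.

In (b), choose $z_i<0$. The largest eigenvalue of $T(s)$ is negative as $s\to-\infty$ and nonnegative at $s=z_i$. Thus $\chi$ has a negative root.

In (c), the smallest eigenvalue of $T(s)$ is nonpositive at $s=z_r$ and positive for large $s$. Thus $\chi$ has a root in $[z_r,\infty)$. The $r$-th smallest eigenvalue of $T(s)$ is negative for $0<s<z_1$. It is nonnegative at $s=z_{m+1}$, because $T(z_{m+1})$ is positive semidefinite on a subspace of dimension $m+1$. Thus $\chi$ also has a root in $(0,z_{m+1}]$. Therefore
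$$\rho(J)\ge\max\{1-\eta_xz_{m+1},\ \eta_xz_r-1\},$$
and minimizing over $\eta_x$ gives the bound. ∎

Part (b) does not extend to any nonsymmetric matrix, however small its skew part.

**Theorem 1 (Only symmetric corrections are safe).** *Fix $M\in\mathbb R^{m\times m}$ with $M\ne M^\top$, and fix any step sizes. There is a quadratic problem with $m$ linear constraints and $m+4$ variables whose unique KKT point has index $2$ and attracts every trajectory.*

*Proof.* Let $\omega_0=216/25$. Direct expansion gives
$$(s-1-3i)^3\Big(s-\frac{13-9i}{25}\Big)=a(s)-i\omega_0s^2\big(s-\tfrac52\big),\qquad a(s)=s^4-\tfrac{88}{25}s^3-\tfrac{96}{5}s^2+32s-20.$$
Take $z_1=-\delta$ and $z_2=5/2$, with $\delta>0$ small. Then $a$ is negative at $z_1$, $0$ and $z_2$. Hence there are real numbers $d_0,\gamma_1,\gamma_2$ with
$$\frac{a(s)}{s(s-z_1)(s-z_2)}=s-d_0+\frac{\kappa}{s}-\frac{\gamma_1^2}{s-z_1}-\frac{\gamma_2^2}{s-z_2},\qquad\kappa=\frac8\delta .$$
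For $d=d_0+i\omega_0$, the polynomial (1) equals $a(s)-i\omega_0s(s+\delta)(s-\frac52)$. As $\delta\to0$, its roots tend to $1+3i$ and $(13-9i)/25$.

Choose an orthogonal $O$ with $\frac12O^\top(M-M^\top)O=\omega R\oplus M'$ and $\omega>0$. Set
$$\varepsilon=\frac{\tau\omega_0\delta}{8\omega},\qquad b^2=\frac{\varepsilon\omega_0}{\omega},\qquad B=O\,\big[\,bI_2\oplus\varepsilon I_{m-2}\quad 0_{m\times4}\,\big].$$
Then $\tau b^2=\varepsilon^2\kappa$, and the skew part of $A$ is $\varepsilon\omega_0R\oplus\varepsilon^2M'\oplus0$.

The symmetric part of $A$ can be prescribed through $H$. Choose it so that $A$ splits into two blocks. On coordinates $3,\dots,m$, the block is $2\sqrt\tau\,\varepsilon I+\varepsilon^2M'$. On the other six coordinates, it is
$$\varepsilon\begin{bmatrix}d_0I_2+\omega_0R&\gamma_1I_2&\gamma_2I_2\\ \gamma_1I_2&z_1I_2&0\\ \gamma_2I_2&0&z_2I_2\end{bmatrix}.$$
For $f(x)=\frac12x^\top Hx$ and $h(x)=Bx$, the origin is then nondegenerate of index $2$.

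By (2), the eigenvalues of $S/\varepsilon$ are the roots of $\psi$, their conjugates, and the roots of $\det\big((s-\sqrt\tau)^2I-\varepsilon sM'\big)$. As $\delta\to0$, all of them converge to points with positive real part, while $\varepsilon\to0$. Hence $\rho(I-\eta_xS)<1$ for small $\delta$. The iteration is linear, so convergence is global. ∎

**Implication.** Without symmetry, only the parity obstruction of Proposition 1 remains. The next two sections determine when it is generically the only obstruction.

## 4 Spectrum Assignment by Matrix-Valued Optimism

**Generic problems.** "Almost every" refers to Lebesgue measure on pairs $(H,B)$. The properties studied below are semialgebraic, by the Tarski–Seidenberg theorem. For fixed $B$, they depend on $H$ only through $(z,G)$.

If such a property holds for almost every $(z,G)$, then it holds for almost every $H$. Indeed, the eigenvalue vector of almost every symmetric block on $\ker B$ avoids any given null set. Once that block is fixed, $G$ is an orthogonal image of the free off-diagonal block of $H$, and Fubini's theorem applies. Similarly, a nonempty open set of $(z,G)$ yields a nonempty open set of $H$, because simple eigenvalues and their eigenvectors vary continuously.

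**Theorem 2 (The determinant is the only invariant).** *Let $n<m^2-m$ and fix $\tau>0$. For almost every $(H,B)$, the following holds for all step sizes with $\eta_{\rm d}/\eta_x=\tau$. Every real monic polynomial of degree $N$ whose roots have product $\det K\det Z$ equals $\chi$ for some real $M$.*

These polynomials form an affine space of dimension $N-1$, and $M$ has $m^2$ entries. The conclusion is therefore impossible when $n>m^2-m+1$.

**Homogeneous form.** Treat $\xi=(K,z,G)$ as a free real parameter, with $K$ symmetric but possibly indefinite. For $F=[E\ \ D]\in\mathbb R^{m\times2m}$, define
$$Q_F=EW(s)-sD,\qquad \Phi(F)=\pi\det Q_F=\det\begin{bmatrix}E(s^2I+K)-sD&sEG^\top\\G&sI-Z\end{bmatrix}.\tag{5}$$
This is polynomial in $(s,\xi,F)$ and has degree at most $N$ in $s$. Its coefficient of $s^N$ is $\det E$, and its constant coefficient is $\pi(0)\det K\det E$. Thus $\Phi$ takes values in the $N$-dimensional space
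$$\mathcal V=\{c\in\mathbb R[s]_{\le N}:\ c_0=\pi(0)\det K\;c_N\}.$$
We look for a zero of $\Phi$ at which its derivative maps onto $\mathcal V$.

**Polynomial null vectors.** The hypothesis of Theorem 2 forces $m\ge3$. Let
$$\mathcal U=\{a\in\mathbb R[s]_{\le m}:a_0=a_m\},\qquad \mathcal P=\Big\{p=\sum_{j=0}^{m-2}p_js^j:\ p_j\in\mathbb R^m,\ p_{m-2}=Kp_0\Big\}.$$
These spaces have dimensions $m$ and $m(m-2)$. For $p\in\mathcal P$, put $\ell_i(p)=g_i^\top p(z_i)$ and
$$\alpha(p)=\begin{bmatrix}(s^2I+K)p(s)-s\sum_ig_ig_i^\top\dfrac{p(s)-p(z_i)}{s-z_i}\\[2mm]-s\,p(s)\end{bmatrix}.$$
The condition $p_{m-2}=Kp_0$ puts all $2m$ entries of $\alpha(p)$ in $\mathcal U$. Moreover,
$$F\alpha(p)=Q_Fp+s\sum_i\frac{\ell_i(p)}{s-z_i}Eg_i.\tag{6}$$

The main step is the following construction, proved in Appendix B.

**Lemma 1 (A regular zero).** *If $m\ge3$ and $r<m(m-2)$, there exist $\xi^*$, $p^*\in\mathcal P$ and $F^*$ such that:*

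1. *the functionals $\ell_1,\dots,\ell_r$ are linearly independent on $\mathcal P$ and vanish at $p^*$;*
2. *the entries of $\alpha(p^*)$ span $\mathcal U$, and $F^*\alpha(p^*)=0$;*
3. *the derivative of $\Phi$ at $F^*$ has rank $N$.*

*Proof of Theorem 2.* We first extend the example of Lemma 1 to generic $\xi$. Suppose a polynomial matrix $L(\xi)$ has full row rank at $\xi^*$, and $L(\xi^*)v^*=0$. Then
$$v(\xi)=\frac{\det(LL^\top)I-L^\top\operatorname{adj}(LL^\top)L}{\det\big(L(\xi^*)L(\xi^*)^\top\big)}\,v^*$$
is polynomial in $\xi$, lies in $\ker L(\xi)$, and equals $v^*$ at $\xi^*$.

Apply this to the system $\ell_i(p)=0$, using $p_0,\dots,p_{m-3}$ as coordinates on $\mathcal P$. This gives $p(\xi)$. Apply it again to each row of $F$ in the system $F\alpha(p(\xi))=0$, written in a basis of $\mathcal U$. This gives $F(\xi)$. Properties 1 and 2 supply the two rank conditions.

By (6), $Q_{F(\xi)}p(\xi)=0$. Hence $\Phi(F(\xi))=0$ near $\xi^*$, and therefore for all $\xi$. By property 3, some $N\times N$ minor $\Delta(\xi)$ of the derivative at $F(\xi)$ is a nonzero polynomial in $\xi$.

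Suppose $\Delta(\xi)\ne0$. By the submersion theorem, the image of $\Phi$ contains a neighborhood of $0$ in $\mathcal V$. Scaling one row of $F$ scales $\Phi(F)$, so the image is all of $\mathcal V$. If $c\in\mathcal V$ is monic of degree $N$ and $c=\Phi([E\ \ D])$, then $\det E=1$. The design $E^{-1}D$ therefore gives $\chi=c$ in (3).

Finally, $\tau BB^\top$ ranges over all positive definite matrices. Thus, for almost every $B$, the polynomial $\Delta(\tau BB^\top,\cdot,\cdot)$ is nonzero, and it vanishes only on a null set of $(z,G)$. ∎

**Corollary 1 (Parity law and finite termination).** *Let $n<m^2-m$, which holds whenever $m\ge\sqrt n+1$. For almost every $(H,B)$, the following are equivalent:*

1. *the index is even;*
2. *some correction and step sizes make the KKT point attracting;*
3. *some correction and equal step sizes give $J^{n+m}=0$.*

*Proof.* Statement 3 implies 2, and 2 implies 1 by Proposition 1(a). If the index is even, take
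$$\eta_x=\eta_{\rm d}=\eta:=\big(\det(BB^\top)\det Z\big)^{-1/N}.$$
Theorem 2 with $\tau=1$ provides $M$ with $\chi(s)=(s-1/\eta)^N$. The Cayley–Hamilton theorem gives $J^N=0$. ∎

**Implication.** For a quadratic objective with affine constraints, statement 3 means exact termination in at most $n+m$ iterations from every starting point. For $f,h\in C^3$, it means local $(n+m)$-step quadratic convergence. When $n-m$ is even, this applies even to constrained local maxima.

At minimizers, the corollary separates the two channels throughout the range $\sqrt n+1\le m<n/2$. Optimism generically attains $\rho(J)=0$. By Proposition 1(c), augmentation cannot beat the optimal constant-step gradient descent rate for the reduced Hessian with its $m$ smallest eigenvalues removed.

## 5 Failure of the Parity Law with Few Constraints

Counting parameters does not by itself rule out stabilization, because stability is an open condition and both $M$ and $\tau$ are unbounded. Nevertheless, stabilization has the same threshold.

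**Theorem 3 (About $\sqrt n$ constraints are necessary).** *Let $n>(m+1)^2$, that is, $m<\sqrt n-1$.*

*(a) There is a nonempty open set of nondegenerate pairs $(H,B)$ of even index on which $\rho(J)>1$ for every $M$ and all step sizes.*

*(b) For almost every $(H,B)$, no correction and step sizes make $J$ nilpotent.*

For each $n$, Corollary 1 and Theorem 3 together cover all but at most two values of $m$.

The proof of (a) clusters $q=m^2+m+2$ of the curvatures $z_i$ near $-1$. Note that $q$ is even and $q\le r$. A stabilizing design must remove every root of $\chi$ from this cluster.

Let $\mathcal F$ be the finite-dimensional space of functions $\varphi(\sigma,X)$, with $X$ a symmetric $m\times m$ matrix, that are linear combinations of minors of $X$ with coefficients in $\mathbb R[\sigma]_{\le N}$. The empty minor $1$ is included. For $y\in\mathbb R^q$ and $\Gamma\in\mathbb R^{q\times m}$, put
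$$\Psi_\varphi(\sigma;y,\Gamma)=\prod_{i=1}^q(\sigma-y_i)\cdot\varphi\big(\sigma,\ \Gamma^\top(\sigma I-\operatorname{diag}y)^{-1}\Gamma\big).$$
By the Cauchy–Binet formula, this is polynomial in $(\sigma,y,\Gamma)$. The following bound, which is uniform in $\varphi$, is proved in Appendix C.

**Lemma 2 (Removing all roots is exceptional).** *There is $y^*\in\mathbb R^q$ such that, for every nonzero $\varphi\in\mathcal F$, the set of $\Gamma$ for which $\Psi_\varphi(\cdot\,;y^*,\Gamma)$ is constant has codimension at least $q-m$.*

We also use standard facts about semialgebraic sets [6]. Semialgebraic maps do not increase dimension. The dimension of the domain is at most that of the image plus the largest fiber dimension. A nonempty set $\mathcal G$ satisfies $\dim(\overline{\mathcal G}\setminus\mathcal G)<\dim\mathcal G$. A set of positive measure has nonempty interior.

*Proof of Theorem 3.* (a) Fix $B$ of full row rank. For $i>q$, fix $z_i>0$ and $g_i$. Let $\pi_0$ and $W_0$ be defined as $\pi$ and $W$, using only the indices $i>q$. Set
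$$\varphi_{\tau,D,\varepsilon}(\sigma,X)=\pi_0(s)\det\big(W_0(s)-sD-sX/\varepsilon\big),\qquad s=-1+\varepsilon\sigma .$$
The block determinant in (5) shows that this function lies in $\mathcal F$. It is nonzero, since at $X=0$ it is monic in $s$. If $z_i=-1+\varepsilon y_i$ for $i\le q$, and $\Gamma$ consists of the first $q$ rows of $G$, then (3) reads
$$\chi(-1+\varepsilon\sigma)=\varepsilon^q\,\Psi_{\varphi_{\tau,D,\varepsilon}}(\sigma;y,\Gamma).\tag{7}$$

**Step 1: limits of designs.** Fix a Euclidean norm on $\mathcal F$. The set
$$\mathcal G=\Big\{\big(\varepsilon,\ \varphi_{\tau,D,\varepsilon}/\|\varphi_{\tau,D,\varepsilon}\|\big):\ \varepsilon,\tau>0,\ D\in\mathbb R^{m\times m}\Big\}$$
is semialgebraic of dimension at most $m^2+2$. Let $\mathcal C=\{\varphi:(0,\varphi)\in\overline{\mathcal G}\}$. Its elements have norm one. Since $\{0\}\times\mathcal C\subset\overline{\mathcal G}\setminus\mathcal G$, we have $\dim\mathcal C\le m^2+1$.

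By Lemma 2, the pairs $(\varphi,\Gamma)$ with $\varphi\in\mathcal C$ and $\Psi_\varphi(\cdot\,;y^*,\Gamma)$ constant form a set of dimension at most
$$(m^2+1)+qm-(q-m)=qm-1.$$
Hence there is $\Gamma^*$ such that $\Psi_\varphi(\cdot\,;y^*,\Gamma^*)$ is nonconstant for every $\varphi\in\mathcal C$.

**Step 2: a root remains in the cluster.** We claim that, for all small $\varepsilon$, the polynomial $\chi$ has a root with negative real part whenever $(y,\Gamma)$ is within $\varepsilon$ of $(y^*,\Gamma^*)$, for every $\tau$ and $D$.

Otherwise, take counterexamples with $\varepsilon_j\to0$. Along a subsequence, their normalized functions converge to some $\varphi\in\mathcal C$. The corresponding polynomials $\Psi$ converge coefficientwise to the nonconstant polynomial $\Psi_\varphi(\cdot\,;y^*,\Gamma^*)$. By Hurwitz's theorem, they have a bounded sequence of roots $\sigma_j$. By (7), $-1+\varepsilon_j\sigma_j$ is a root of $\chi$. Its real part is negative for large $j$, a contradiction.

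**Step 3: openness.** A root with negative real part gives $\rho(J)>1$. For small $\varepsilon$, the problems in Step 2 are nondegenerate of index $q$.

Thus, for every choice of the fixed data, the index-$q$ problems with $\rho(J)>1$ for all designs contain an open set of the remaining data. By Fubini's theorem and semialgebraicity, for each $B$ they contain an open set of $(z,G)$, and hence of $H$. Applying the same argument in $B$ gives an open set of pairs $(H,B)$.

(b) Fix $B$ and $G$. If $J$ is nilpotent, then $\operatorname{tr}S^j=N\eta_x^{-j}$ for $1\le j\le r$. For fixed $(D,\tau,\eta_x)$, the left side is $\sum_iz_i^j$ plus terms of lower degree in $z$. These $r$ power sums have no common complex zero except $0$. The system therefore has no solutions at infinity, and so has finitely many solutions $z$.

As $(D,\tau,\eta_x)$ varies, the possible $z$ form a set of dimension at most $m^2+2<r$, which is null. ∎

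## 6 Conclusion

We studied the part of a matrix-valued optimistic correction that no penalty can reproduce. Any nonzero skew part admits attracting saddles. Above about $\sqrt n$ constraints, an unrestricted gain generically assigns the whole local spectrum up to its product, so the parity of the index decides which KKT points can attract. Below that threshold, parity is no longer sufficient.

These results describe what the method class can do, and they do not provide a practical tuning rule. The gains in Theorem 2 depend on the local model. We do not bound their norms or transients, and they need not satisfy the step-size restrictions proposed in [2]. Bounded-gain versions, and the parity law in the range $m^2-m\le n\le(m+1)^2$, remain open.

## References

[1] J. Ramirez and S. Lacoste-Julien. Dual optimistic ascent (PI control) is the augmented Lagrangian method in disguise. arXiv:2509.22500.

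[2] J. Zhao. Matrix-valued optimism is matrix-valued augmentation: Additive hybrid designs for constrained optimization. arXiv:2605.06141.

[3] X. Wang. Pole placement by static output feedback. *J. Math. Systems Estim. Control* 2, 1992.

[4] J. Rosenthal, J. M. Schumacher and J. C. Willems. Generic eigenvalue assignment by memoryless real output feedback. *Systems Control Lett.* 26, 1995.

[5] M. Morari. Robust stability of systems with integral control. *IEEE Trans. Automat. Control* 30, 1985.

[6] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.

[7] M. Sohrabi, J. Ramirez, T. H. Zhang, S. Lacoste-Julien and J. Gallego-Posada. On PI controllers for updating Lagrange multipliers in constrained optimization. arXiv:2406.04558.

[8] V. Centorrino, R. Hoteit, E. C. Balta and J. Lygeros. A unified control-theoretic framework for saddle-point dynamics in constrained optimization. arXiv:2604.09252.

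[9] C. Daskalakis and I. Panageas. The limit points of (optimistic) gradient descent in min-max optimization. *NeurIPS*, 2018.

[10] R. Krechetnikov and J. E. Marsden. Dissipation-induced instabilities in finite dimensions. *Rev. Mod. Phys.* 79, 2007.

[11] U. Helmke, J. Rosenthal and X. A. Wang. Output feedback pole assignment for transfer functions with symmetries. *SIAM J. Control Optim.* 45, 2006.

[12] C. I. Byrnes and B. D. O. Anderson. Output feedback and generic stabilizability. *SIAM J. Control Optim.* 22, 1984.

[13] S. Friedland. Inverse eigenvalue problems. *Linear Algebra Appl.* 17, 1977.

[14] D. Cox, J. Little and D. O'Shea. *Ideals, Varieties, and Algorithms.* Springer, 4th edition, 2015.

## Appendix A. Additional Related Work

**Multiplier feedback and spurious limits.** PI and PID multiplier laws are studied in [1, 7, 8]. In general min–max games, optimistic methods can have stable points that are not local min–max points [9]. For Lagrangian games, [1] shows that scalar dual optimism has no stable non-minimizers. Theorem 1 identifies exactly which matrix gains retain that property.

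**Gyroscopic stabilization.** A classical theorem of Thomson and Tait says that skew forces can stabilize a mechanical equilibrium only if its degree of instability is even; see [10]. Proposition 1(a) is analogous. Corollary 1 gives a generic converse in our setting, where the skew term acts on only about $\sqrt n$ directions, all orthogonal to the feasible directions of negative curvature.

**Pole placement.** A generic real plant with $m$ inputs, $p$ outputs and fewer than $mp$ states admits arbitrary pole placement [3, 4]. The strategy of finding a regular zero of a homogenized characteristic map comes from that work. KKT systems are symmetric and obey (4), so none of them is generic in that sense. Symmetric plants are treated in [11], but with complex symmetric gains, whereas an algorithm needs real gains. The new ingredients in Theorem 2 are the matching condition $p_{m-2}=Kp_0$ and the symmetric example of Lemma 1.

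**Generic stabilizability.** Relating stabilization to the placement of all poles at one point by rescaling is an idea of Byrnes and Anderson [12]. Here the step ratio is also unbounded, so the rescaled plant can degenerate along with the gain. Lemma 2 handles all such degenerations at once. The finiteness argument in Theorem 3(b) is standard for additive inverse eigenvalue problems [13].

## Appendix B. Proof of the Regular-Zero Lemma

Put $\nu=m-2\ge1$, and write $e_0,\dots,e_{\nu+1}$ for the standard basis of $\mathbb R^m$. Define a symmetric matrix $K$ by
$$Ke_0=e_\nu,\qquad Ke_j=e_j\ \ (0<j<\nu),\qquad Ke_\nu=e_0+e_{\nu+1},\qquad Ke_{\nu+1}=e_\nu+e_{\nu+1}.$$
Then $p^*(s)=\sum_{j=0}^\nu s^je_j$ belongs to $\mathcal P$.

**Step 1: the image of the derivative.** Suppose that all $\ell_i(p^*)$ vanish, that $F\alpha(p^*)=0$, and that the entries of $\alpha(p^*)$ span $\mathcal U$. By (6), $Q_Fp^*=0$.

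Let $w^\top$ be row $0$ of $\operatorname{adj}Q_F$. Over $\mathbb R(s)$, either the adjugate vanishes or its columns are multiples of $p^*$. Since entry $0$ of $p^*$ equals $1$, in both cases
$$\operatorname{adj}Q_F=p^*w^\top,\qquad w^\top Q_F=0.$$
By Jacobi's formula and (6), the derivative in a direction $F'$ is
$$\pi\,w^\top Q_{F'}p^*=\pi\,w^\top F'\alpha(p^*).$$
As $F'$ varies, $F'\alpha(p^*)$ ranges over $\mathcal U^m$. Hence
$$\operatorname{im}d\Phi_F=\{\pi\,w^\top a:\ a\in\mathcal U^m\}.\tag{8}$$

**Step 2: the uncoupled system.** Let $G=0$. The entries of $\alpha(p^*)$ include $-s,\dots,-s^{m-1}$ and $s^m+1$, so they span $\mathcal U$.

Define $F^0=[E^0\ \ D^0]$ by the following rows. In the last column, $y_j=x_j-sx_{j-1}$.

| Row | $E^0$ | $D^0$ | Entry of $Q_{F^0}x$ |
|---|---|---|---|
| $0$ | $e_0-e_{\nu+1}$ | $e_1$ | $-sy_1-(s^2+1)x_{\nu+1}$ |
| $0<j<\nu$ | $e_j$ | $e_{j-1}+e_{j+1}$ | $y_j-sy_{j+1}$ |
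| $\nu$ | $e_{\nu+1}$ | $e_{\nu-1}$ | $y_\nu+(s^2+1)x_{\nu+1}$ |
| $\nu+1$ | $0$ | $-e_{\nu+1}$ | $sx_{\nu+1}$ |

Every entry vanishes at $x=p^*$, so $F^0\alpha(p^*)=0$. A telescoping sum shows that
$$w^0=\big(s,\ s^2,\ \dots,\ s^{\nu+1},\ (1-s^\nu)(s^2+1)\big)^\top$$
is a left null vector of $Q_{F^0}$.

Delete row and column $0$, and change to the variables $y_1,\dots,y_\nu,x_{\nu+1}$. This change has determinant one, and it leaves a triangular matrix with diagonal $1,\dots,1,s$. Thus the $(0,0)$ cofactor is $s$. It follows that $Q_{F^0}$ has rank $m-1$ and that row $0$ of its adjugate is exactly $(w^0)^\top$.

The entries of $w^0$ span the same space as $s,\dots,s^{m-1},s^m-1$. Their products with $\mathcal U$ therefore span
$$s,\ s^2,\ \dots,\ s^{2m-1},\ s^{2m}-1 .$$
Choose $a^{(1)},\dots,a^{(2m)}\in\mathcal U^m$ such that the polynomials $(w^0)^\top a^{(j)}$ are linearly independent.

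**Step 3: the tangent directions.** Call $(z,\hat g)\in\mathbb R\times\mathbb R^m$ *admissible* if
$$z\ne0,\qquad \hat g^\top p^*(z)=0,\qquad w^0(z)^\top E^0\hat g\ne0.$$
The vector $(E^0)^\top w^0(z)$ has entry $0$ equal to $z$ and entry $\nu$ equal to $0$. For $z\ne0$, it is therefore not a multiple of $p^*(z)$. Hence the admissible vectors $\hat g$ at $z$ span $p^*(z)^\perp$.

Exclude any finite set of values of $z$. Suppose $p\in\mathcal P$ satisfies $\hat g^\top p(z)=0$ for all remaining admissible pairs. Then $p(z)$ is a multiple of $p^*(z)$ for infinitely many $z$. Thus $p=c(s)p^*$, where $c$ is entry $0$ of $p$. Since $\deg p\le\nu$, the polynomial $c$ is constant.

The remaining admissible functionals therefore span a space of dimension $m(m-2)-1\ge r$. Choosing them one at a time, we obtain admissible pairs $(z_i,\hat g_i)$, $1\le i\le r$, with distinct $z_i$ and linearly independent functionals. Choose $p^{(i)}\in\mathcal P$ with
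$$\hat g_j^\top p^{(i)}(z_j)=\delta_{ij}.$$

**Step 4: weak coupling.** Set $g_i=\varepsilon\hat g_i$. Property 1 of Lemma 1 holds for every $\varepsilon\ne0$.

For small $\varepsilon$, the entries of $\alpha(p^*)$ still span $\mathcal U$. Projecting the rows of $F^0$ onto the annihilator of $\alpha(p^*)$ gives $F^\varepsilon=[E^\varepsilon\ \ D^\varepsilon]\to F^0$ with $F^\varepsilon\alpha(p^*)=0$. This is property 2.

Let $(w^\varepsilon)^\top$ be row $0$ of the corresponding adjugate. Apply (8) with $a=a^{(j)}$ and with $a=\varepsilon^{-2}F^\varepsilon\alpha(p^{(i)})\in\mathcal U^m$. By (6) and $(w^\varepsilon)^\top Q_{F^\varepsilon}=0$, the image of the derivative contains the $N$ polynomials
$$\pi\,(w^\varepsilon)^\top a^{(j)}\quad(1\le j\le2m),\qquad \frac{s\,\pi}{s-z_i}\,(w^\varepsilon)^\top E^\varepsilon\hat g_i\quad(1\le i\le r).$$
As $\varepsilon\to0$, they converge at every $s\notin\{z_1,\dots,z_r\}$ to the same expressions with $w^0$ and $E^0$. Their degrees are at most $N$, so they converge coefficientwise.

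The first $2m$ limits are linearly independent and vanish at every $z_i$. By admissibility, the $i$-th of the remaining limits is nonzero at $z_i$, and it vanishes at $z_j$ for $j\ne i$. Hence all $N$ limits are linearly independent. Property 3 follows for small $\varepsilon\neq0$. ∎

## Appendix C. Proof of the Codimension Lemma

We bound complex dimensions, which also bounds the dimensions of the real loci. We use three standard facts [14, Chapter 9].

- A homogeneous ideal has the same dimension as its ideal of leading monomials.
- An algebraic cone has codimension at least $c$ exactly when some $c$-dimensional linear subspace meets it only at $0$.
- One homogeneous equation of positive degree lowers the dimension of a cone by at most one.

**Step 1: choice of $y^*$.** For $1\le k\le m$ and $\Gamma\in\mathbb C^{q\times k}$, the Cauchy–Binet formula gives
$$\Theta_k(\sigma;\Gamma):=\prod_i(\sigma-y_i)\cdot\det\big(\Gamma^\top(\sigma I-\operatorname{diag}y)^{-1}\Gamma\big)=\sum_{|I|=k}(\det\Gamma_I)^2\prod_{i\notin I}(\sigma-y_i),$$
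where $\Gamma_I$ consists of the rows indexed by $I$.

Take $y_i=\beta^{q+1-i}$. For $0\le j\le q-k$, divide the coefficient of $\sigma^{q-k-j}$ by $(-1)^jy_1\cdots y_j$. As $\beta\to\infty$, the result converges coefficientwise to
$$\theta_j(\Gamma)=\sum_{I\subset\{j+1,\dots,q\},\ |I|=k}(\det\Gamma_I)^2 .$$

Order the entries of $\Gamma$ row by row and use the lexicographic monomial order. The leading monomial of $\theta_j$ is $\prod_{a=1}^k\Gamma_{j+a,a}^2$. For different $j$, these monomials involve disjoint sets of variables. Hence the common zero cone of the $\theta_j$ has codimension at least $q-k+1$.

Choose a subspace $\mathcal L_k$ of dimension $q-k+1$ that meets this cone only at $0$. By compactness of its unit sphere, for all large $\beta$,
$$\Theta_k(\cdot\,;\Gamma)\not\equiv0\qquad\text{for every }\Gamma\in\mathcal L_k\setminus\{0\}.\tag{9}$$
Fix one $\beta$ that works for all $k\le m$, and let $y^*$ be the resulting vector.

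**Step 2: the leading form of $\varphi$.** Let $\varphi_k\ne0$ be the homogeneous part of $\varphi$ of highest degree $k$ in $X$. If $k=0$, then $\Psi_\varphi$ is a nonzero polynomial multiple of $\prod_i(\sigma-y_i^*)$ and is never constant. Assume $k\ge1$.

The function $\varphi_k$ is a combination of $k\times k$ minors. By Cauchy–Binet, every $m\times m$ matrix $Y$ satisfies
$$\varphi_k(\sigma,Y^\top Y)=\sum_{|I|=k}\varphi_k(\sigma,Y_I^\top Y_I).$$
Since $\varphi_k$ cannot vanish on all positive definite matrices, there is $P\in\mathbb R^{k\times m}$ with $a(\sigma):=\varphi_k(\sigma,P^\top P)\not\equiv0$. This $P$ has rank $k$.

For every symmetric $k\times k$ matrix $X'$, we have $\varphi_k(\sigma,P^\top X'P)=a(\sigma)\det X'$. Therefore
$$\Psi_{\varphi_k}(\sigma;y^*,\Gamma'P)=a(\sigma)\,\Theta_k(\sigma;\Gamma').$$
By (9), the cone $\{\Gamma\in\mathbb C^{q\times m}:\Psi_{\varphi_k}\equiv0\}$ meets the subspace $\mathcal L_kP$ only at $0$. Its codimension is therefore at least $q-k+1$. Dropping the equation for the constant coefficient shows that the cone
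$$\mathcal Y=\{\Gamma:\ \Psi_{\varphi_k}(\cdot\,;y^*,\Gamma)\text{ is constant}\}$$
has codimension at least $q-k$.

**Step 3: lower-order terms.** The variety on which $\Psi_\varphi$ is constant is defined by the coefficients of the positive powers of $\sigma$. These have degree at most $2k$ in $\Gamma$, and their parts of degree $2k$ define $\mathcal Y$. The points at infinity of the variety thus lie in the projectivization of $\mathcal Y$, so its dimension is at most $\dim\mathcal Y$. Its codimension is at least $q-k\ge q-m$. ∎
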